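# Tight Generalization Bounds of Adversarial Training beyond Uniform Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained models overfit: their robust test loss rises while their robust training loss falls. For $T$ steps of stochastic gradient descent (SGD) on a convex loss with perturbation radius $\epsilon$, Xiao et al. (2022) bounded the additional generalization gap by $\mathcal O(\epsilon T)$ and gave a lower bound $\Omega(\epsilon\sqrt T)$ on argument stability. We determine the worst-case generalization gap of multi-pass SGD in their setting, up to absolute constants and in all parameters at once. For exact attacks, the additional gap is *quadratic* in $\epsilon$ for small $\epsilon$, so it is of smaller order than the stability itself. Our approach is to construct, with Kirszbraun's extension theorem, a stable trajectory that follows SGD closely, and to show that the remaining displacement matters only to second order. The matching lower bound is attained by an $\ell_p$ adversarial loss, for every $p$. Our results also give the exact worst-case cost of an inaccurate attack, and show that averaging the iterates gains at most a constant factor in the worst case.

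## 1 Introduction

Adversarial training (Madry et al., 2018) is the standard way to make deep neural networks resist small input perturbations. Its main statistical weakness is robust overfitting (Rice et al., 2020): beyond some epoch, further training reduces robust test accuracy. We ask how large this effect can be, as a function of the perturbation radius, the training time and the quality of the attack.

The usual tool is uniform argument stability (UAS), the distance between the outputs on two datasets that differ in one example. For an $L$-Lipschitz loss, the generalization gap is at most $L$ times the UAS. For a convex, $\beta$-gradient Lipschitz loss, $n$ examples and $T$ steps of size $\alpha\le1/\beta$, this gives $\mathcal O(L^2\alpha T/n)$ (Hardt et al., 2016). The adversarial loss is non-smooth, and two bounds are known for it.

Xing et al. (2021) treat it as a general Lipschitz convex loss. Following Bassily et al. (2020), they obtain an additional term $L^2\alpha\sqrt T$. This term is necessary for general non-smooth losses (Amir et al., 2021; Vansover-Hager et al., 2025), but it does not shrink with $\epsilon$.

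Xiao et al. (2022) use the fact that the adversarial loss is $\eta$-approximately smooth, with $\eta$ proportional to $\epsilon$. Their main theorem has the additional term $L\eta\alpha T$, and their lower bound on the UAS is $\Omega(\eta\alpha\sqrt T+L\alpha T/n)$. The best term that can come from multiplying the UAS by $L$ is therefore $L\eta\alpha\sqrt T$.

We show that even this term is too large. Define
$$\omega(a)=a\cdot\min\{L,\ \eta+\beta a\},$$
and let $\zeta\le\eta$ be the gradient error caused by a sub-optimal attack. For multi-pass SGD, our main result is
$$\sup\mathcal E_{gen}=\Theta\Big(\underbrace{\frac{L^2\alpha T}{n}}_{\text{standard training}}+\ \omega\big(\underbrace{\eta\alpha\sqrt T}_{\text{non-smoothness}}+\underbrace{\zeta\alpha T}_{\text{attack error}}\big)\Big).\tag{1.1}$$
The supremum is over losses, distributions and attacks with the given parameters. For exact attacks, the additional term is at most $\eta^2(\alpha\sqrt T+\beta\alpha^2T)$. Our contributions are the following.

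- **Upper bound.** We prove the upper bound in (1.1) under the assumptions of Xiao et al. (2022), for every $T$ and for varying step sizes.
- **Lower bound.** We match it with an actual adversarial loss, as soon as $T\ge2n$ for a fixed permutation or $T\ge2\lceil n\ln(2n)\rceil$ for sampling with replacement. The lower bound concerns the generalization gap and the robust test loss themselves.
- **Consequences.** We obtain bounds quadratic in $\epsilon$ for strongly convex and non-convex losses, and a better guarantee for early stopping.
- **Technique.** We show that SGD stays near a trajectory that is as stable as SGD on a smooth loss.

Sec. 2 reviews related work. Sec. 3 and Sec. 4 develop the tools, Sec. 5 states the bounds, and Sec. 6 applies them to the excess risk. All proofs are in Appendix A.

## 2 Related Work

**Adversarial Generalization.** Farnia and Ozdaglar (2021) studied stability when the inner problem is strongly concave, which makes the adversarial loss smooth. Wang et al. (2024) gave a data-dependent version of the bound of Xiao et al. (2022), which keeps the term $L\eta\alpha T$. Zhang et al. (2024) analyzed two-layer networks, and Tian and Mao (2025) gave bounds in terms of the expansiveness of the attack. Xiao et al. (2024) removed the additional term by replacing SGD with a Moreau envelope method. We leave both the algorithm and the assumptions unchanged.

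**Uniform Stability.** The framework is due to Bousquet and Elisseeff (2002). Tracking squared distances to obtain a $\sqrt T$ term, as in our Lemma 4.3, comes from Bassily et al. (2020) and Lei and Ying (2020). Amir et al. (2022) went beyond stability for generalized linear losses, by comparing full-batch gradient descent with a deterministic reference trajectory. Our reference trajectory depends on the data, and we assume no linear structure. One step of our Lemma 4.5 is a version of the bound on the generalization of gradients in Lei (2023, Theorem 4.4); see also Bousquet et al. (2020). Using extension theorems to approximate a map by a Lipschitz map is classical (Benyamini and Lindenstrauss, 2000).

**Lower Bounds.** Our hard instance follows a known plan. It hides directions that no training example penalizes (Shalev-Shwartz et al., 2010; Feldman, 2016), records the sample in the iterate, and steers the iterate into those directions (Amir et al., 2021; Livni, 2024; Schliserman et al., 2024). The closest result is that of Vansover-Hager et al. (2025) for multi-pass SGD. It covers general Lipschitz losses, corresponding to $\eta$ of order $L$, and needs a much smaller dimension than ours. What is new in our lower bound is the dependence on $\eta$, $\beta$ and $\zeta$, and the realization as an adversarial loss. The term $L^2\alpha T/n$ is already known to be necessary for smooth losses (see, e.g., Zhang et al., 2023).

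## 3 Preliminaries of Stability

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$, and let $h:\mathbb R^m\times\mathcal Z\to\mathbb R$ be a loss. Write
$$R_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,h(\theta,z),\qquad R_S(\theta)=\frac1n\sum_{i=1}^nh(\theta,z_i).$$
An algorithm $A$ outputs a point of a closed convex set $W\subseteq\mathbb R^m$, using internal randomness independent of $S$. The choice $W=\mathbb R^m$ is allowed. The generalization gap is
$$\mathcal E_{gen}=\mathbb E\big[R_{\mathcal D}(A(S))-R_S(A(S))\big].$$
We assume that losses and algorithms are measurable and that these expectations exist. The norm $\|\cdot\|$ is Euclidean.

UAS describes the sensitivity of an algorithm by one number. We split it into two.

**Definition 3.1 (Shadow).** An algorithm $A$ has an *$(a,b)$-shadow* if, for each value of its internal randomness, there are a map $\phi:\mathcal Z^n\to W$ and numbers $b_1,\dots,b_n\ge0$ with $\frac1n\sum_ib_i\le b$ such that:

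1. $\|A(S)-\phi(S)\|\le a$ for all $S$;
2. $\|\phi(S)-\phi(S')\|\le b_i$ whenever $S$ and $S'$ differ only in the $i$-th example.

For such datasets, $\|A(S)-A(S')\|\le2a+b_i$. A shadow says more than this, because the term $2a$ is paid only once, however many examples change. The map $\phi$ is used only in the analysis.

## 4 Stability of Adversarial Training

**Adversarial Surrogate Loss.** Given a standard loss $g$ and $p\in[1,\infty]$, let
$$h(\theta,z)=\max_{\|z'-z\|_p\le\epsilon}g(\theta,z'),\tag{4.1}$$
where the maximum is assumed to be attained. We use the assumption and the smoothness notion of Xiao et al. (2022).

**Assumption 4.1.** The function $g$ is $L$-Lipschitz in $\theta$, and
$$\|\nabla_\theta g(\theta_1,z)-\nabla_\theta g(\theta_2,z)\|\le L_\theta\|\theta_1-\theta_2\|,\qquad\|\nabla_\theta g(\theta,z_1)-\nabla_\theta g(\theta,z_2)\|\le L_z\|z_1-z_2\|_p.$$
Under this assumption we always write $\beta=L_\theta$ and $\eta=2L_z\epsilon$.

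**Definition 4.1.** A convex function $h$ on $\mathbb R^m$ is *$\eta$-approximately $\beta$-gradient Lipschitz* if $\|d_1-d_2\|\le\beta\|\theta_1-\theta_2\|+\eta$ for all $\theta_1,\theta_2$ and all $d_j\in\partial h(\theta_j)$. We write $\mathcal H(L,\beta,\eta)$ for the losses such that each $h(\cdot,z)$ is convex, has this property, and has subgradients of norm at most $L$ on $W$.

Every convex $L$-Lipschitz function on $\mathbb R^m$ satisfies the definition with $\eta=2L$. We therefore assume throughout that $0<\eta\le2L$.

**Lemma 4.1.** Under Assumption 4.1, the loss (4.1) has the following properties.

1. $h(\cdot,z)$ is $L$-Lipschitz, and $h(\cdot,z)-g(\cdot,z)$ is $\eta/2$-Lipschitz.
2. If $g$ is convex in $\theta$, then $h\in\mathcal H(L,\beta,\eta)$, and $\nabla_\theta g(\theta,z^*)\in\partial h(\theta,z)$ for every maximizer $z^*$.

### 4.1 Basic Properties of Approximate Smoothness

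Lemma 4.1 and the next lemma are essentially in Liu et al. (2020) and Xiao et al. (2022). We include proofs that cover non-differentiable losses.

**Lemma 4.2.** Let $h$ satisfy Definition 4.1, let $d_j\in\partial h(\theta_j)$, and put $r=\|\theta_1-\theta_2\|$.

1. (Descent.) $0\le h(\theta_1)-h(\theta_2)-\langle d_2,\theta_1-\theta_2\rangle\le\eta r+\beta r^2/2$.
2. (Co-coercivity.) $\langle d_1-d_2,\theta_1-\theta_2\rangle\ge\frac1\beta[\|d_1-d_2\|-\eta]_+^2$.

**Algorithms.** Let $\Pi$ be the projection onto $W$. From a fixed $\theta^0\in W$ and with deterministic step sizes $\alpha_t>0$, SGD with error $\zeta\in[0,\eta]$ performs
$$\theta^t=\Pi\big(\theta^{t-1}-\alpha_t(d_t+e_t)\big),\qquad d_t\in\partial h(\theta^{t-1},z_{i_t}),\quad\|e_t\|\le\zeta.\tag{4.2}$$
The vectors $d_t$ and $e_t$ may depend on the whole dataset. The index sequence $(i_t)$ is independent of $S$. This includes *sampling with replacement* and cycling through a uniformly random *fixed permutation*. The output is $\hat\theta=\sum_{t=0}^T\pi_t\theta^t$, for fixed weights $\pi_t\ge0$ that sum to one.

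Adversarial training uses the direction $\nabla_\theta g(\theta^{t-1},z'_t)$, where an attack chooses $z'_t$ in the $\epsilon$-ball around $z_{i_t}$. The attack has *error $\Delta\epsilon\in[0,2\epsilon]$* if $z'_t$ is always within $\ell_p$-distance $\Delta\epsilon$ of a maximizer. For convex $g$, this is an instance of (4.2) with $\zeta=L_z\Delta\epsilon$.

**Properties of Update Rules.** Fix $z$ and $\alpha$. Call $(\theta,\theta^+)$ a *step* if $\theta\in W$ and $\theta^+=\Pi(\theta-\alpha d)$ for some $d\in\partial h(\theta,z)$.

**Lemma 4.3.** Let $h\in\mathcal H(L,\beta,\eta)$ and $0<\alpha\le1/\beta$. Any two steps satisfy
$$\|\theta_1^+-\theta_2^+\|^2\le\xi^2\|\theta_1-\theta_2\|^2+2s^2\tag{4.3}$$
with $(\xi,s)=(1,\alpha\eta)$. If $h(\cdot,z)$ is $\gamma$-strongly convex on $\mathbb R^m$, then $\gamma\le\beta$, and (4.3) also holds with $\xi^2=1-\alpha\gamma/2$ and $s^2=\frac32\alpha^2\eta^2$.

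### 4.2 Shadows of SGD

The additive term in (4.3) is the source of the instability. The next lemma provides a nearby update rule without it.

**Lemma 4.4 (Shadow update rule).** In either case of Lemma 4.3, there is a map $\tilde G_{\alpha,z}:W\to W$ such that, for all $\phi,\phi'\in W$ and every step $(\theta,\theta^+)$:

1. (Lipschitz.) $\|\tilde G_{\alpha,z}(\phi)-\tilde G_{\alpha,z}(\phi')\|\le\xi\|\phi-\phi'\|$.
2. (Tracking.) $\|\theta^+-\tilde G_{\alpha,z}(\phi)\|^2\le\xi^2\|\theta-\phi\|^2+s^2$.
3. (Bounded move.) $\|\tilde G_{\alpha,z}(\phi)-\phi\|\le\alpha L+s$.

Iterating these maps produces a shadow. The following lemma turns a shadow into a generalization bound, and it does not require convexity.

**Lemma 4.5 (Generalization through a shadow).** Suppose that each $h(\cdot,z)$ is $L$-Lipschitz on $W$. Suppose also that there are vectors $d(\theta,z)$ of norm at most $L$ such that, for $\theta_1,\theta_2\in W$ at distance $r$,
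$$\|d(\theta_1,z)-d(\theta_2,z)\|\le\beta r+\eta,\qquad\big|h(\theta_1,z)-h(\theta_2,z)-\langle d(\theta_2,z),\theta_1-\theta_2\rangle\big|\le\eta r+\tfrac\beta2r^2.$$
Then every algorithm with an $(a,b)$-shadow satisfies
$$|\mathcal E_{gen}|\le Lb+a\min\Big\{2L,\ 4\eta+\beta a+2\beta b+\frac{2L}{\sqrt n}\Big\}\le3Lb+\frac{L^2a}{\eta n}+5\,\omega(a).\tag{4.4}$$

To first order, the displacement $A(S)-\phi(S)$ changes the gap by its inner product with the difference of the test and training gradients at $\phi(S)$. That difference is small because $\phi$ is stable. This is why the displacement costs $\omega(a)$ instead of $La$.

## 5 Generalization Bounds

### 5.1 Convex Optimization

**Theorem 5.1 (Upper bound).** Let $h\in\mathcal H(L,\beta,\eta)$, and run (4.2) for $T$ steps with $\alpha_t\le1/\beta$. Put
$$a=\eta\Big(\sum_{t=1}^T\alpha_t^2\Big)^{1/2}+\zeta\sum_{t=1}^T\alpha_t,\qquad b=\frac{2(L+\eta)}n\sum_{t=1}^T\alpha_t.$$
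Then the algorithm has an $(a,b)$-shadow, and
$$|\mathcal E_{gen}|\le\frac{20L^2}n\sum_{t=1}^T\alpha_t+5\,\omega(a).\tag{5.1}$$

As $\eta\to0$, the first inequality in (4.4) gives the bound $\frac{2L^2}n\sum_t\alpha_t$ of Hardt et al. (2016), including its constant. Combining Theorem 5.1 with Lemma 4.1 gives the following.

**Corollary 5.1 (Adversarial training).** Let $g$ be convex in $\theta$ and satisfy Assumption 4.1. Adversarial training with fixed step size $\alpha\le1/L_\theta$ and attack error $\Delta\epsilon$ satisfies
$$|\mathcal E_{gen}|\le\frac{20L^2\alpha T}n+5\,\omega\big(2L_z\epsilon\,\alpha\sqrt T+L_z\Delta\epsilon\,\alpha T\big).$$
In particular, for exact attacks,
$$|\mathcal E_{gen}|\le\frac{20L^2\alpha T}n+20L_z^2\epsilon^2\big(\alpha\sqrt T+L_\theta\alpha^2T\big).$$

**Remark.** For $\zeta=0$ and either sampling scheme, the proof also bounds the expected UAS by $2\eta\alpha\sqrt T+6L\alpha T/n$. This matches the lower bound of Xiao et al. (2022, Theorem 5.2). A UAS bound of this order also follows by inserting (4.3) into the argument of Bassily et al. (2020), so we regard $L\eta\alpha\sqrt T$ as the baseline that Theorem 5.1 improves.

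### 5.2 Further Discussion on the Generalization Bounds

For multi-pass training, Corollary 5.1 cannot be improved by more than a constant factor.

**Theorem 5.2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Fix $p\in[1,\infty]$, positive numbers $L,L_\theta,L_z,\epsilon,\alpha$ with $L_z\epsilon\le L$, and $\Delta\epsilon\in[0,2\epsilon]$. Let $T\ge2n$ for a fixed permutation, or $T\ge2\lceil n\ln(2n)\rceil$ for sampling with replacement. Put
$$a=2L_z\epsilon\,\alpha\sqrt T+L_z\Delta\epsilon\,\alpha T.$$
Then there are a dimension $m$, a loss $g$ that is convex in $\theta$ and satisfies Assumption 4.1, a finitely supported distribution $\mathcal D$, and an attack of error $\Delta\epsilon$, such that adversarial training on $W=\mathbb R^m$ from $\theta^0=0$ with step size $\alpha$ satisfies
$$\mathcal E_{gen}\ge c\Big(\frac{L^2\alpha T}n+\omega(a)\Big),\qquad\mathbb E\,R_{\mathcal D}(\hat\theta)-R_{\mathcal D}(\theta^0)\ge c\,\omega(a).$$
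This holds both for $\hat\theta=\theta^T$ and for $\hat\theta=\frac1T\sum_{t=1}^T\theta^t$. If $\Delta\epsilon=0$, it holds for every exact attack.

Theorems 5.1 and 5.2 together prove (1.1). The second inequality shows that training can make the robust test loss worse than it was at initialization.

*Table 1: The term added to $L^2\alpha T/n$, for convex losses and exact attacks, up to constants.*

| | Upper bound on the gap | Lower bound |
|---|---|---|
| Xing et al. (2021) | $L^2\alpha\sqrt T$ | on the UAS |
| Xiao et al. (2022) | $L\eta\alpha T$ | on the UAS |
| $L$ times the optimal UAS | $L\eta\alpha\sqrt T$ | on the UAS |
| Ours | $\min\{L\eta\alpha\sqrt T,\ \eta^2\alpha\sqrt T+\beta\eta^2\alpha^2T\}$ | matching, on the gap |

**Comparison with the Existing Bounds.** Up to constants, our bound is never larger than any other row of Table 1, and it can be polynomially smaller than all of them. Take $L=\beta=1$, $T=2n$, $\alpha=n^{-1/2}$ and $\eta=n^{-1/4}$. The four rows have orders $1$, $n^{1/4}$, $n^{-1/4}$ and $n^{-1/2}$. Only the last matches the rate of standard training.

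**Weak and Strong Attacks.** Xiao et al. (2022) remark that their bound has the same order for all attacks, and suggest that Assumption 4.1 or the stability framework may be responsible. Equation (1.1) shows that the assumption suffices to separate weak attacks from strong ones. An error $\Delta\epsilon\le\epsilon/\sqrt T$ costs only a constant factor. An error of order $\epsilon$ replaces $\omega(\eta\alpha\sqrt T)$ by $\omega(\eta\alpha T)$, which equals their term $L\eta\alpha T$ once $\beta\eta\alpha T\ge L$.

### 5.3 Non-convex Optimization and Strongly Convex Optimization

Lemma 4.5 also applies in these two cases. We do not claim that the resulting bounds are tight.

**Theorem 5.3.** Let $g$ satisfy Assumption 4.1. For any attack and step sizes $\alpha_t\le1/(\beta t)$, the last iterate of adversarial training satisfies
$$|\mathcal E_{gen}|\le\frac{7L^2T}{\beta n}+5\,\omega\Big(\frac{\eta T}{2\beta}\Big).$$

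**Theorem 5.4.** Let $h\in\mathcal H(L,\beta,\eta)$ be $\gamma$-strongly convex in $\theta$ on $\mathbb R^m$. For $\zeta=0$ and fixed step size $\alpha\le1/\beta$, the last iterate satisfies
$$|\mathcal E_{gen}|\le\frac{86L^2}{\gamma n}+5\,\omega\big(\eta\sqrt{3\alpha/\gamma}\big)\le\frac{86L^2}{\gamma n}+5\eta^2\Big(\sqrt{\frac{3\alpha}\gamma}+\frac{3\alpha\beta}\gamma\Big).$$

**Remark.** The corresponding additional terms in Theorems 5.3 and 5.4 of Xiao et al. (2022) have orders $L\eta T/\beta$ and $L\eta/\gamma$. Our non-convex term is quadratic in $\eta$ when $\eta T\le L$. Our strongly convex term is $\mathcal O(\eta^2/\gamma)$ and tends to zero with the step size.

## 6 Excess Risk Minimization

Let $\theta^*$ minimize $R_{\mathcal D}$ over $W$, and let $D>0$ satisfy $\|\theta^0-\theta^*\|\le D$.

**Theorem 6.1.** Let $h\in\mathcal H(L,\beta,\eta)$. Run (4.2) with sampling with replacement, $\zeta=0$ and fixed step size $\alpha\le1/\beta$, where $d_t$ is a function of $(\theta^{t-1},z_{i_t})$. Then $\hat\theta=\frac1T\sum_{t=0}^{T-1}\theta^t$ satisfies
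$$\mathbb E\,R_{\mathcal D}(\hat\theta)-R_{\mathcal D}(\theta^*)\le\overbrace{5\,\omega(\eta\alpha\sqrt T)}^{\text{additional}}+\overbrace{\frac{20L^2\alpha T}n+\frac{D^2}{2\alpha T}+\frac{L^2\alpha}2}^{\text{standard training}}.\tag{6.1}$$
For a suitable $T$, the right-hand side is
$$\mathcal O\Big(\frac{LD}{\sqrt n}+L^2\alpha+(\alpha D^2\eta^4)^{1/3}+\eta D\sqrt{\alpha\beta}\Big).\tag{6.2}$$

**Interpretation of Robust Overfitting.** For exact attacks, the additional term passes through three phases:
$$\omega(\eta\alpha\sqrt T)\asymp\begin{cases}\eta^2\alpha\sqrt T,&\alpha\beta\sqrt T\le1,\\ \beta\eta^2\alpha^2T,&1\le\alpha\beta\sqrt T\le L/\eta,\\ L\eta\alpha\sqrt T,&\alpha\beta\sqrt T\ge L/\eta.\end{cases}$$
After the first phase, growth is linear in $T$ for small $\epsilon$ and of order $\sqrt T$ for large $\epsilon$. Xiao et al. (2022) observed this pattern experimentally and left its explanation open. The agreement is only qualitative, since our result is a worst-case statement about convex losses.

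**Early Stopping.** With optimal stopping, the bound of Xiao et al. (2022) retains a term $D\sqrt{L\eta}$ for every step size. In (6.2), the terms involving $\eta$ are of order $\eta^{4/3}$ and $\eta$, and both vanish as $\alpha\to0$.

**Stochastic Weight Averaging.** Theorem 5.2 covers the average of the trajectory. For multi-pass training with a fixed step size, uniform averaging therefore improves the worst-case gap by at most a constant factor.

## 7 Conclusion

**Limitations and Future Work.** The hard instance depends on $n$, $T$ and $\alpha$, and its dimension is exponential in $T$. The techniques of Livni (2024) may reduce the dimension. We do not claim tightness for varying step sizes, or for $T$ below the thresholds in Theorem 5.2. The inaccurate attack in that theorem is a worst-case one, and a particular attack such as projected gradient ascent may behave better.

We have determined the worst-case generalization gap of multi-pass convex adversarial training. With exact attacks, the instability of SGD is of first order in the perturbation radius, while its effect on generalization is of second order for small radii.

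## References

- Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- Amir, I., Livni, R., and Srebro, N. (2022). Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328.
- Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.
- Benyamini, Y. and Lindenstrauss, J. (2000). *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2.
- Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Farnia, F. and Ozdaglar, A. (2021). Train simultaneously, generalize better: Stability of gradient-based minimax learners. *ICML*.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
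- Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.
- Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22.
- Lei, Y. (2023). Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. arXiv:2206.07082.
- Lei, Y. and Ying, Y. (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*.
- Liu, C., Salzmann, M., Lin, T., Tomioka, R., and Süsstrunk, S. (2020). On the loss landscape of adversarial training: Identifying challenges and how to overcome them. *NeurIPS*.
- Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
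- Rice, L., Wong, E., and Kolter, Z. (2020). Overfitting in adversarially robust deep learning. *ICML*.
- Schliserman, M., Sherman, U., and Koren, T. (2024). The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR*, 11.
- Tian, R. and Mao, Y. (2025). Algorithmic stability based generalization bounds for adversarial training. *ICLR*.
- Valentine, F. A. (1945). A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.*, 67.
- Vansover-Hager, S., Koren, T., and Livni, R. (2025). Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.
- Wang, Y., Liu, S., and Gao, X.-S. (2024). Data-dependent stability analysis of adversarial training. arXiv:2401.03156.
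- Xiao, J., Fan, Y., Sun, R., Wang, J., and Luo, Z.-Q. (2022). Stability analysis and generalization bounds of adversarial training. *NeurIPS*. arXiv:2210.00960.
- Xiao, J., Zhang, J., Luo, Z.-Q., and Ozdaglar, A. (2024). Uniformly stable algorithms for adversarial training and beyond. *ICML*.
- Xing, Y., Song, Q., and Cheng, G. (2021). On the algorithmic stability of adversarial training. *NeurIPS*.
- Zhang, K., Wang, Y., and Arora, R. (2024). Stability and generalization of adversarial training for shallow neural networks with smooth activation. *NeurIPS*.
- Zhang, P., Teng, J., and Zhang, J. (2023). Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758.

## Appendix A: Proofs of the Theorems

### A.1 Proof of Lemma 4.1

A maximum of functions with a common Lipschitz constant has the same Lipschitz constant. Apply this to the functions $g(\cdot,z')$, and then to the functions $g(\cdot,z')-g(\cdot,z)$, whose gradients have norm at most $L_z\epsilon=\eta/2$. This proves part 1.

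If $g$ is convex, so is $h$. For a maximizer $z^*$ at $\theta$, the function $g(\cdot,z^*)$ lies below $h(\cdot,z)$ and agrees with it at $\theta$. Its gradient at $\theta$ is therefore a subgradient of $h$.

For any $d\in\partial h(\theta,z)$, unit vector $v$ and $r>0$, part 1 gives
$$r\langle d,v\rangle\le h(\theta+rv,z)-h(\theta,z)\le g(\theta+rv,z)-g(\theta,z)+r\eta/2.$$
Dividing by $r$ and letting $r\to0$ yields $\|d-\nabla_\theta g(\theta,z)\|\le\eta/2$. Definition 4.1 follows by the triangle inequality. ∎

### A.2 Proof of Lemma 4.2

For $u\in[0,1]$, choose $d(u)\in\partial h(\theta_2+u(\theta_1-\theta_2))$. The restriction of $h$ to the segment is convex and Lipschitz, with derivative $\langle d(u),\theta_1-\theta_2\rangle$ almost everywhere. Hence
$$h(\theta_1)-h(\theta_2)-\langle d_2,\theta_1-\theta_2\rangle=\int_0^1\langle d(u)-d_2,\theta_1-\theta_2\rangle\,du\le\int_0^1(\beta ur+\eta)r\,du.$$
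The left side is nonnegative by convexity. This proves part 1.

For every vector $v$, part 1 gives
$$h(\theta_1)+\langle d_1,\theta_2+v-\theta_1\rangle\le h(\theta_2+v)\le h(\theta_2)+\langle d_2,v\rangle+\eta\|v\|+\tfrac\beta2\|v\|^2.$$
Rearranging and maximizing over $v$, we obtain
$$h(\theta_2)-h(\theta_1)-\langle d_1,\theta_2-\theta_1\rangle\ge\frac1{2\beta}[\|d_1-d_2\|-\eta]_+^2.$$
Adding the same inequality with the indices exchanged proves part 2. ∎

### A.3 Proof of Lemma 4.3

Put $u=\theta_1-\theta_2$, $v=d_1-d_2$ and $k=[\|v\|-\eta]_+$. Since $\Pi$ is non-expansive,
$$\|\theta_1^+-\theta_2^+\|^2\le\|u\|^2-2\alpha\langle v,u\rangle+\alpha^2(k+\eta)^2.$$
Lemma 4.2 and $\alpha\le1/\beta$ give $\langle v,u\rangle\ge\alpha k^2$. The first claim follows from $(k+\eta)^2\le2k^2+2\eta^2$.

In the strongly convex case, $\gamma\|u\|^2\le\langle v,u\rangle\le\beta\|u\|^2+\eta\|u\|$ for all pairs of points in $\mathbb R^m$. Letting $\|u\|\to\infty$ gives $\gamma\le\beta$. Combining the two lower bounds on $\langle v,u\rangle$,
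$$2\alpha\langle v,u\rangle\ge\tfrac12\alpha\gamma\|u\|^2+\tfrac32\alpha^2k^2.$$
The second claim follows from $(k+\eta)^2\le\frac32k^2+3\eta^2$. ∎

### A.4 Proof of Lemma 4.4

We use the following theorem (Kirszbraun, 1934; Valentine, 1945; see Benyamini and Lindenstrauss, 2000, Chapter 1).

> If $X$ and $Y$ are real Hilbert spaces, every 1-Lipschitz map from a subset of $X$ into $Y$ extends to a 1-Lipschitz map from $X$ into $Y$.

No separability is required.

Let $\Gamma$ be the set of all steps, and let $(\mathbf e_j)_{j\in\Gamma}$ be the standard orthonormal basis of $\ell_2(\Gamma)$. To the step $j=(\theta,\theta^+)$ assign the point
$$x_j=(\xi\theta,\ s\,\mathbf e_j)\in\mathbb R^m\oplus\ell_2(\Gamma).$$
Distinct steps give distinct points, and their squared distance is exactly the right-hand side of (4.3). Thus $x_j\mapsto\theta^+$ is well defined and 1-Lipschitz. Extend it to a 1-Lipschitz map $F:\mathbb R^m\oplus\ell_2(\Gamma)\to\mathbb R^m$, and set
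$$\tilde G_{\alpha,z}(\phi)=\Pi\big(F(\xi\phi,0)\big).$$
Part 1 is immediate. Since $\theta^+=\Pi(F(x_j))$,
$$\|\theta^+-\tilde G_{\alpha,z}(\phi)\|^2\le\|x_j-(\xi\phi,0)\|^2=\xi^2\|\theta-\phi\|^2+s^2,$$
which is part 2. For part 3, take any step $(\phi,\phi^+)$. Then $\|\phi^+-\phi\|\le\alpha L$, and part 2 gives $\|\phi^+-\tilde G_{\alpha,z}(\phi)\|\le s$. ∎

### A.5 Proof of Lemma 4.5

**Symmetrization.** Draw $2n$ independent examples $z_i^+,z_i^-$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. Put $S_\sigma=(z_i^{\sigma_i})_{i\le n}$ and $f_i=h(\cdot,z_i^-)-h(\cdot,z_i^+)$. The example $z_i^{-\sigma_i}$ is independent of $S_\sigma$, so
$$\mathcal E_{gen}=\mathbb E\,\frac1n\sum_i\sigma_if_i(A(S_\sigma)).$$
Fix the $2n$ examples and the internal randomness. It suffices to bound the average over $\sigma$, which we now denote by $\mathbb E$. This is a finite average, so $\phi$ need not be measurable.

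Write $\theta_\sigma=A(S_\sigma)$ and $\phi_\sigma=\phi(S_\sigma)$. Let $\sigma^j$ be $\sigma$ with its $j$-th sign reversed.

**The gap at the shadow.** Each $f_i$ is $2L$-Lipschitz on $W$. Hence
$$|\mathbb E\,\sigma_if_i(\phi_\sigma)|=\tfrac12\big|\mathbb E\,\sigma_i\big(f_i(\phi_\sigma)-f_i(\phi_{\sigma^i})\big)\big|\le Lb_i.\tag{A.1}$$
Since $|f_i(\theta_\sigma)-f_i(\phi_\sigma)|\le2La$, this already proves $|\mathcal E_{gen}|\le Lb+2La$.

**Expansion around the shadow.** Put $v_i(\sigma)=d(\phi_\sigma,z_i^-)-d(\phi_\sigma,z_i^+)$. By hypothesis,
$$\big|f_i(\theta_\sigma)-f_i(\phi_\sigma)-\langle v_i(\sigma),\theta_\sigma-\phi_\sigma\rangle\big|\le2\eta a+\beta a^2.$$
The vector $\theta_\sigma-\phi_\sigma$ is the same for all $i$. Together with (A.1), this gives
$$\Big|\mathbb E\frac1n\sum_i\sigma_if_i(\theta_\sigma)\Big|\le Lb+2\eta a+\beta a^2+a\,\mathbb E\Big\|\frac1n\sum_i\sigma_iv_i\Big\|.\tag{A.2}$$

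**The first-order term.** Let $c_j=\eta+\beta b_j$. For all $i$ and $j$, we have $\|v_i\|\le2L$ and $\|v_i(\sigma)-v_i(\sigma^j)\|\le2c_j$. Define
$$\bar v_i(\sigma)=\tfrac12\big(v_i(\sigma)+v_i(\sigma^i)\big).$$
This function obeys the same two bounds, does not depend on $\sigma_i$, and satisfies $\|v_i-\bar v_i\|\le c_i$.

For $i\ne j$, fix all signs except $\sigma_i$ and $\sigma_j$. Then $\bar v_i$ depends only on $\sigma_j$, and $\bar v_j$ only on $\sigma_i$. Therefore
$$\mathbb E_{\sigma_i,\sigma_j}\,\sigma_i\sigma_j\langle\bar v_i,\bar v_j\rangle=\big\langle\mathbb E_{\sigma_j}\sigma_j\bar v_i,\ \mathbb E_{\sigma_i}\sigma_i\bar v_j\big\rangle\le c_jc_i.$$
It follows that $\mathbb E\|\sum_i\sigma_i\bar v_i\|^2\le4L^2n+(\sum_ic_i)^2$. Using $\frac1n\sum_ic_i\le\eta+\beta b$, we get
$$\mathbb E\Big\|\frac1n\sum_i\sigma_iv_i\Big\|\le\frac{2L}{\sqrt n}+2(\eta+\beta b).$$
Substituting into (A.2) completes the first inequality in (4.4).

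**Simplification.** If $\eta+\beta a\ge L$, then $2La=2\omega(a)$ and we are done. Otherwise $\omega(a)=\eta a+\beta a^2$ and $2\beta ab\le2Lb$. The second inequality in (4.4) then follows from $2L/\sqrt n\le\eta+L^2/(\eta n)$. ∎

### A.6 Proof of Theorem 5.1

For each pair $(\alpha_t,z)$, fix a map $\tilde G_{\alpha_t,z}$ from Lemma 4.4 with $(\xi,s)=(1,\alpha_t\eta)$. These maps do not depend on the dataset. Fix the internal randomness, including the indices, and define
$$\phi^0=\theta^0,\qquad\phi^t=\tilde G_{\alpha_t,z_{i_t}}(\phi^{t-1}),\qquad\phi(S)=\sum_t\pi_t\phi^t.$$

**Distance to SGD.** Let $r_t=\|\theta^t-\phi^t\|$. Removing $e_t$ from (4.2) moves $\theta^t$ by at most $\alpha_t\zeta$. Part 2 of Lemma 4.4 therefore gives
$$r_t\le\sqrt{r_{t-1}^2+\alpha_t^2\eta^2}+\alpha_t\zeta.$$
For $x,y,s\ge0$ we have $\sqrt{(x+y)^2+s^2}\le\sqrt{x^2+s^2}+y$. By induction,
$$r_t\le\eta\Big(\sum_{k\le t}\alpha_k^2\Big)^{1/2}+\zeta\sum_{k\le t}\alpha_k\le a.$$
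Hence $\|\hat\theta-\phi(S)\|\le a$.

**Stability of the shadow.** Let $S$ and $S'$ differ only in the $i$-th example. When $i_t\ne i$, both shadows apply the same non-expansive map. When $i_t=i$, each moves by at most $\alpha_t(L+\eta)$. Their distance is thus at most
$$b_i=2(L+\eta)\sum_{t:\,i_t=i}\alpha_t$$
at all times, and $\frac1n\sum_ib_i=b$. This proves that $\phi$ is an $(a,b)$-shadow. Under either sampling scheme each $i_t$ is uniform, so $\mathbb Eb_i=b$, which gives the UAS bound in the remark of Sec. 5.1.

**Conclusion.** By Lemma 4.2, any selection of subgradients satisfies the hypotheses of Lemma 4.5. Since $\zeta\le\eta\le2L$, we have $b\le\frac{6L}n\sum_t\alpha_t$ and $a\le2\eta\sum_t\alpha_t$. Therefore
$$3Lb+\frac{L^2a}{\eta n}\le\frac{20L^2}n\sum_t\alpha_t,$$
and (4.4) gives (5.1). ∎

### A.7 Proof of Theorem 5.2

Write $\beta=L_\theta$, $\eta=2L_z\epsilon$ and $\zeta=L_z\Delta\epsilon$. Set
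$$\rho=\frac\eta{32}=\frac{L_z\epsilon}{16}\le\frac L{16},\qquad N=4n^2.$$
A small number $\kappa\in(0,1/(2T)]$ is chosen at the end.

The parameter will have a coordinate for every possible history of labels, and each SGD step will move a new one. Once the history contains all training labels, these moves are penalized only by examples outside the training set.

**Step 1: Parameters and affine pieces.** Let $U$ be the set of nonempty words of length at most $T$ over $\{1,\dots,N\}$. For $u\in U$, let $|u|$ be its length and let $u^-$ be $u$ without its last letter. Call $u$ *full* if it has exactly $n$ distinct letters. The parameter is
$$\theta=(w,\mu,\nu)\in\mathbb R\times\mathbb R^U\times\mathbb R^U=\mathbb R^m.$$
For the empty word, $\mu_\emptyset$ denotes the constant $\rho\alpha$. For a label $y\in\{1,\dots,N\}$, let $P_y$ be the orthogonal projection onto those coordinates $\mu_u,\nu_u$ for which $u$ is full and does not contain $y$.

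Let $V\subset\mathbb R^m$ be a finite set of unit vectors with $\max_{v\in V}\langle v,\theta\rangle\ge\|\theta\|/2$ for all $\theta$. Let $K$ be the disjoint union of $U$ and $V$. Define the affine functions
$$\ell_u(\theta,y)=\begin{cases}\rho\,(\kappa|u|\,\mu_{u^-}-\mu_u)&\text{if }u\text{ ends in }y,\\0&\text{otherwise,}\end{cases}\qquad(u\in U),$$
$$\ell_v(\theta,y)=\rho\langle v,P_y\theta\rangle\quad(v\in V),\qquad\qquad\ell'_u(\theta)=-\rho\nu_u-1\quad(u\in U).$$
They satisfy $\|\nabla\ell_k\|\le2\rho$ for $k\in K$, and $\|\nabla\ell'_u\|=\rho$.

We also use the Huber function
$$H(\theta)=\max_{\|v\|\le L/4}\Big(\langle v,\theta\rangle-\frac{\|v\|^2}{2\beta}\Big).$$
Its gradient is the projection of $\beta\theta$ onto the ball of radius $L/4$. So $H$ is convex, $L/4$-Lipschitz and $\beta$-gradient Lipschitz, with $H(0)=0$ and $\nabla H(0)=0$. Taking $v$ equal to that projection shows
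$$H(\theta)\ge\tfrac12\|\theta\|\min\{L/4,\ \beta\|\theta\|\}.\tag{A.3}$$

**Step 2: The standard loss.** For a vector $x$ indexed by $K$ or by $U$, define
$$\lambda_k(x)=\min\Big\{1,\ \frac2\epsilon\Big[x_k-\max_{j\ne k}|x_j|\Big]_+\Big\}.$$
At most one $\lambda_k(x)$ is nonzero, and $\lambda_k(r\mathbf e_k)=2r/\epsilon$ for $0\le r\le\epsilon/2$. Moreover,
$$\sum_k|\lambda_k(x)-\lambda_k(\tilde x)|\le\frac4\epsilon\|x-\tilde x\|_\infty.\tag{A.4}$$
If at most one index contributes to the sum, (A.4) holds because each $\lambda_k$ is $4/\epsilon$-Lipschitz for $\|\cdot\|_\infty$. Otherwise $\lambda_k(x)>0$ and $\lambda_j(\tilde x)>0$ with $j\ne k$. The sum is then at most $\frac2\epsilon(x_k-x_j+\tilde x_j-\tilde x_k)$, which again gives (A.4).

For $x\in\mathbb R^K$ and $x'\in\mathbb R^U$, put
$$g_y(\theta,x,x')=\frac L4(-1)^yw+H(P_y\theta)+\sum_{k\in K}\lambda_k(x)\,\ell_k(\theta,y)+\sum_{u\in U}\lambda_u(x')\,\ell'_u(\theta).$$
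This function is convex and $\beta$-gradient Lipschitz in $\theta$. Its gradient has norm at most $L/2+3\rho\le L$. By (A.4), the gradient is Lipschitz in $(x,x')$ for $\|\cdot\|_\infty$, with constant $12\rho/\epsilon=\frac34L_z$.

We encode the label in one more input coordinate. Let $M=2\epsilon+8L/L_z$. Take a partition of unity $\chi_1,\dots,\chi_N$ on $\mathbb R$ with $\chi_y=1$ on $[yM-\epsilon,yM+\epsilon]$, linear between consecutive intervals and constant beyond the outermost ones. Define
$$g(\theta,z)=\sum_y\chi_y(x'')\,g_y(\theta,x,x'),\qquad z=(x,x',x'').$$
Convex combinations preserve the properties just listed. Since $\sum_y|\chi_y'|\le L_z/(4L)$ almost everywhere, $\nabla_\theta g$ is $L_z/4$-Lipschitz in $x''$. Hence $\nabla_\theta g$ is $L_z$-Lipschitz in $z$ for $\|\cdot\|_\infty$, and so also for $\|\cdot\|_p$. Thus $g$ is convex in $\theta$ and satisfies Assumption 4.1.

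**Step 3: The adversarial loss and the attack.** Let $\mathcal D$ be uniform on the $N$ points $z(y)=(0,0,yM)$. On the $\epsilon$-ball around $z(y)$ we have $g=g_y$. This ball contains every point $(x,x',yM)$ in which each of $x,x'$ is zero or $\epsilon/2$ times a basis vector. Since $\max_k\ell_k\ge\rho\|P_y\theta\|/2\ge0$, it follows that
$$h(\theta,z(y))=\frac L4(-1)^yw+q(\theta,y),$$
where
$$q(\theta,y)=H(P_y\theta)+\max_{k\in K}\ell_k(\theta,y)+\max_{u\in U}[\ell'_u(\theta)]_+.$$
With $r=\|P_y\theta\|$, inequality (A.3) gives
$$q(\theta,y)\ge\frac r8\min\{L,\beta r\}+\frac{\eta r}{64}\ge\frac{\omega(r)}{64}.\tag{A.5}$$
Since $N$ is even, $R_{\mathcal D}(\theta)=\frac1N\sum_yq(\theta,y)\ge0$.

We now define the attack at $(\theta,z(y))$. Suppose that $\nu\ge0$ and that $\max_k\ell_k(\theta,y)$ is attained at a unique index, which is a word $u$ having a full prefix (possibly $u$ itself). Let $\bar u$ be the shortest such prefix. The attack then returns
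$$\big(\tfrac\epsilon2\mathbf e_u,\ \tfrac{\Delta\epsilon}4\mathbf e_{\bar u},\ yM\big).$$
This point lies in the ball, at distance $\Delta\epsilon/4$ from the maximizer $(\frac\epsilon2\mathbf e_u,0,yM)$. In all other cases the attack returns any maximizer.

**Step 4: The trajectory.** Let $y_1,\dots,y_n$ be the training labels. Put $u_t=(y_{i_1},\dots,y_{i_t})$ and $u_0=\emptyset$. We claim that, for $0\le t\le T$:

1. $\mu^t_{u_t}=\rho\alpha$, and $\mu^t_{u_j}=\rho\alpha(1-\kappa(j+1))$ for $1\le j<t$. All other coordinates of $\mu^t$ are zero.
2. If none of $u_1,\dots,u_t$ is full, then $\nu^t=0$. Otherwise, if $\bar u$ is the first full one, $\nu^t=\frac{\alpha\zeta}{32}(t-|\bar u|+1)\,\mathbf e_{\bar u}$.
3. $w^t=-\frac{\alpha L}4\sum_{j\le t}(-1)^{y_{i_j}}$.

A full word among $u_1,\dots,u_T$ has $n$ distinct letters, all taken from $y_1,\dots,y_n$. It therefore contains every training label. So statements 1 and 2 at time $t$ imply
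$$P_{y_i}\theta^t=0\ \text{ for all }i,\qquad0\le\mu^t\le\rho\alpha,\qquad\nu^t\ge0,\tag{A.6}$$
where the inequalities are coordinatewise.

The claim holds at $t=0$. Assume it at time $t-1$, and evaluate the pieces at $(\theta^{t-1},y_{i_t})$.

- The piece $\ell_{u_t}$ equals $\rho^2\alpha\kappa t>0$.
- Let $u\ne u_t$ end in $y_{i_t}$. Then $u^-\ne u_{t-1}$ and $\ell_u\le\rho\kappa|u|\mu_{u^-}$. This upper bound is zero unless $u^-=u_j$ for some $0\le j\le t-2$, in which case it is at most $\rho^2\alpha\kappa(t-1)$.
- All other pieces $\ell_k$ vanish, by definition or by (A.6). Every $\ell'_u$ is at most $-1$.

Thus $u_t$ is the unique maximizing index, and every exact maximizer has $\lambda_{u_t}(x)=1$ and $\lambda_u(x')=0$ for all $u$. The Huber term has zero gradient by (A.6).

The update therefore adds $\rho\alpha$ to $\mu_{u_t}$, subtracts $\rho\alpha\kappa t$ from $\mu_{u_{t-1}}$ if $t\ge2$, and changes $w$ as stated. If $u_t$ has a full prefix, our attack also has $\lambda_{\bar u}(x')=\Delta\epsilon/(2\epsilon)$. This adds $\alpha\rho\Delta\epsilon/(2\epsilon)=\alpha\zeta/32$ to $\nu_{\bar u}$. The claim follows by induction. When $\Delta\epsilon=0$, the argument applies to every exact attack.

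**Step 5: The training loss.** Write $\hat\theta=(\hat w,\hat\mu,\hat\nu)$ and $\bar\pi_t=\sum_{j\ge t}\pi_j$. For both outputs in the theorem, $\bar\pi_t\ge(T-t+1)/T$ for $1\le t\le T$.

The relations (A.6) pass to convex combinations. They give $q(\hat\theta,y_i)\le\rho^2\alpha\kappa T$ for every $i$. Also,
$$\hat w=-\frac{\alpha L}4\sum_{t=1}^T\bar\pi_t(-1)^{y_{i_t}}.$$
The signs $(-1)^{y_i}$ are independent, uniform, and independent of the indices. Therefore
$$\mathbb E\,R_S(\hat\theta)\le-\frac{L^2\alpha}{16n}\sum_{t=1}^T\bar\pi_t+\rho^2\alpha\kappa T\le-\frac{L^2\alpha T}{32n}+\rho^2\alpha\kappa T.\tag{A.7}$$

**Step 6: The test loss.** Let $\tau$ be the first time by which all $n$ indices have been used. For a fixed permutation, $\tau=n\le T/2$. For sampling with replacement, $\Pr(\tau>t)\le ne^{-t/n}$ for integers $t\le T$, so $\Pr(\tau\le T/2)\ge1/2$. Independently of the indices, the training labels are distinct with probability at least $1-n^2/(2N)=7/8$.

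Suppose both events occur. Then $u_\tau,\dots,u_T$ are full, and $u_\tau$ is the first full word. By Step 4 and $\kappa T\le1/2$,
$$\hat\mu_{u_t}\ge\frac{\rho\alpha}2\bar\pi_t\quad(\tau\le t\le T),\qquad\hat\nu_{u_\tau}=\frac{\alpha\zeta}{32}\sum_{t=\tau}^T\bar\pi_t.$$
Since $T-\tau+1\ge T/2$, we have $\sum_{t\ge\tau}\bar\pi_t^2\ge T/24$ and $\sum_{t\ge\tau}\bar\pi_t\ge T/8$.

If $y$ is not a training label, $P_y$ keeps all these coordinates. Hence
$$\|P_y\hat\theta\|\ge\max\Big\{\frac{\eta\alpha\sqrt T}{320},\ \frac{\zeta\alpha T}{256}\Big\}\ge\frac a{576}.$$
At least three quarters of all labels are not training labels, and $\frac12\cdot\frac78\cdot\frac34\ge\frac14$. The function $\omega$ is increasing, and $\omega(a/576)\ge\omega(a)/576^2$. So (A.5) gives
$$\mathbb E\,R_{\mathcal D}(\hat\theta)\ge c_0\,\omega(a),\qquad c_0=\frac1{256\cdot576^2}.\tag{A.8}$$

Finally, $R_{\mathcal D}(0)=\rho^2\alpha\kappa$. Choose $\kappa$ so small that $\rho^2\alpha\kappa T\le c_0\omega(a)/2$. Then (A.7) and (A.8) give both assertions with $c=c_0/2$. ∎

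### A.8 Proof of Theorem 5.3

Take $d(\theta,z)=\nabla_\theta g(\theta,z)$. Since $g$ is $\beta$-gradient Lipschitz and $h-g$ is $\eta/2$-Lipschitz, the hypotheses of Lemma 4.5 hold.

As the shadow, use standard training with the same indices:
$$\phi^0=\theta^0,\qquad\phi^t=\Pi\big(\phi^{t-1}-\alpha_t\nabla_\theta g(\phi^{t-1},z_{i_t})\big).$$
Let $r_t=\|\theta^t-\phi^t\|$, and let $\delta_t$ be the distance between the shadows on two datasets that differ only in the $i$-th example. Assumption 4.1 gives
$$r_t\le(1+\alpha_t\beta)r_{t-1}+\frac{\alpha_t\eta}2,\qquad\delta_t\le(1+\alpha_t\beta)\delta_{t-1}+2L\alpha_t\mathbf 1\{i_t=i\}.$$
The step sizes satisfy
$$\sum_{t=1}^T\alpha_t\prod_{k=t+1}^T(1+\alpha_k\beta)\le\sum_{t=1}^T\frac{T+1}{\beta t(t+1)}=\frac T\beta.$$
Unrolling the recursions, and averaging the second over $i$, gives a shadow with $a=\eta T/(2\beta)$ and $b=2LT/(\beta n)$. Substituting into (4.4) proves the theorem. ∎

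### A.9 Proof of Theorem 5.4

Define the shadow as in A.6, now with $\xi^2=1-\alpha\gamma/2$ and $s^2=\frac32\alpha^2\eta^2$. With $r_t$ and $\delta_t$ as in A.8, Lemma 4.4 gives
$$r_t^2\le\xi^2r_{t-1}^2+s^2,\qquad\delta_t\le\xi\delta_{t-1}+2(\alpha L+s)\mathbf 1\{i_t=i\}.$$
The second recursion uses $\|\tilde G_{\alpha,z}(\phi)-\tilde G_{\alpha,z'}(\phi)\|\le2(\alpha L+s)$, which follows from part 3 of that lemma.

We have $1-\xi\ge\alpha\gamma/4$ and $2(\alpha L+s)\le7\alpha L$. Summing the geometric series, and averaging over $i$, gives a shadow with
$$a=\eta\sqrt{3\alpha/\gamma},\qquad b=\frac{28L}{\gamma n}.$$
Since $\alpha\le1/\beta\le1/\gamma$, we have $L^2a/(\eta n)\le2L^2/(\gamma n)$. The theorem follows from (4.4). ∎

### A.10 Proof of Theorem 6.1

Convexity and the non-expansiveness of $\Pi$ give the standard inequality
$$\|\theta^t-\theta^*\|^2\le\|\theta^{t-1}-\theta^*\|^2-2\alpha\big(h(\theta^{t-1},z_{i_t})-h(\theta^*,z_{i_t})\big)+\alpha^2L^2.$$
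The index $i_t$ is uniform and independent of $(S,\theta^{t-1})$. Taking expectations, summing over $t$ and applying Jensen's inequality,
$$\mathbb E\big[R_S(\hat\theta)-R_S(\theta^*)\big]\le\frac{D^2}{2\alpha T}+\frac{L^2\alpha}2.$$
Since $\mathbb E\,R_S(\theta^*)=R_{\mathcal D}(\theta^*)$, adding (5.1) proves (6.1).

With $x=\alpha T$, the right-hand side of (6.1) is
$$\mathcal O\Big(\frac{D^2}x+L^2\alpha+\frac{L^2x}n+\eta^2\sqrt{\alpha x}+\alpha\beta\eta^2x\Big).$$
Let
$$x^*=\min\Big\{\frac{D\sqrt n}L,\ \Big(\frac{D^2}{\eta^2\sqrt\alpha}\Big)^{2/3},\ \frac D{\eta\sqrt{\alpha\beta}}\Big\},\qquad T=\lceil x^*/\alpha\rceil.$$
At $x=x^*$, each of the three increasing terms is at most $D^2/x^*$. Rounding increases $x$ by at most $\alpha$, which adds $\mathcal O(L^2\alpha)$ because $\eta\le2L$ and $\alpha\beta\le1$. The total is $\mathcal O(D^2/x^*+L^2\alpha)$, which is (6.2). ∎
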